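# Bidirectional Training Squares the Topic Memory of Generated Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the same left-to-right decoding and at the same next-token loss, diffusion language models (DLMs) write more coherent and more diverse text than autoregressive models (ARMs), with no change in entropy. Zhang et al. (2026) traced this effect experimentally to bidirectional context, but its mechanism was left open. We prove that the whole pattern arises in a latent topic model of text. Our predictors minimize the cross-entropy exactly and are arbitrary functions of the context, except that they locate other sentences by distance and not by direction. The eight training objectives of Zhang et al. then yield exactly two generation distributions. For Gaussian topics with any mixture of time scales, in the limit of long sentences, the two have equal entropy and loss per token, while the bidirectional one has strictly higher diversity and long-run coherence. We also determine the size of the effect. Bidirectional training squares the memory length of the source and doubles a power-law memory exponent, which causes a phase transition at Hurst exponent $3/4$. Both laws persist for softmax attention that does distinguish left from right.

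## 1 Introduction

DLMs and ARMs trained on the same corpus generate measurably different text. Zhang et al. (2026) separated two causes. Confidence-based decoding lowers entropy, and they proved this for independent tokens. The training objective raises semantic coherence and semantic diversity. For this second effect they trained eight objectives that interpolate between the two model families. The results fell into two clusters, determined by whether the context was bidirectional.

This finding needs an explanation. With unlimited capacity, all eight objectives recover the data conditionals, so any gap must come from approximation. It is not clear why approximation error should have a consistent direction, why it should depend on only one of four components of the objective, or why it should raise coherence and diversity together.

We identify one mechanism that accounts for all three. During bidirectional training, two context tokens lie on opposite sides of the target half of the time, so they carry relatively independent evidence about its topic. During sequential decoding they lie on the same side and are more redundant. A model that keeps the weights it learned counts this evidence too heavily, and sampling feeds the excess back into the context. Each document holds its topic longer, which raises coherence. Its topics average out less, which separates it from other documents. Our contributions are as follows:

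- We show that the eight objectives reduce to two explicit generation distributions, separated only by context scope (§4.1).
- We prove that the bidirectional distribution is more coherent and more diverse at the same entropy and loss. We derive the squaring law, the doubling law and the phase transition (§4.2).
- We show that the laws hold for direction-aware softmax attention at every noise level, and that squaring also occurs for discrete topics (§5).

## 2 Related work

**Decoding algorithms.** Existing theory on the statistics of DLM text mostly concerns the sampler. Confidence-based decoding has an implicit temperature (Hayakawa et al., 2026), limits entropy (Fang et al., 2026; Zhang et al., 2026), and suppresses less likely tokens (Jeon et al., 2026). These effects are absent under sequential decoding.

**Training objectives.** Li et al. (2024) study the statistical efficiency of masked prediction. Cai and Shi (2026) show that it can be insensitive to the weights of global modes. It has been observed that random masking rarely produces the contexts met in generation (Piskorz et al., 2026; Hou and Kwok, 2026; Lu et al., 2026). To our knowledge, no earlier result derives the direction or size of the resulting change in coherence and diversity.

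**Prediction theory.** Our source is a sentence-level version of the discourse model of Arora et al. (2016). The two-sided interpolation filter is due to Kolmogorov (1941), and the difference between two-sided regression and autoregression is classical in spatial statistics (Whittle, 1954; Besag, 1974). Hammond and Sheffield (2013) study one-sided copying with power-law weights, where the renewal threshold $1/2$ also appears. We use these ideas to determine which one-sided process a DLM generates and to compare it with its training data.

## 3 Preliminaries

### 3.1 Topic sources

A text is a sequence of sentences $X_s$, $s\in\mathbb Z$, each with $n$ tokens from a finite vocabulary $\mathcal V$. In a *topic source*, the topics $(\theta_s)$ form a stationary process. Given the topics, all tokens are independent, and those of $X_s$ have a distribution $p_{\theta_s}$ with full support.

Our main example is the *discourse source*. Fix a unigram distribution $p_0$ with full support, and token vectors $e_x\in\mathbb R^D$ with mean zero and identity covariance under $p_0$. Set
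$$p_\theta(x)\propto p_0(x)\exp\big(\langle\theta,e_x\rangle/\sqrt n\big).$$
At this scale a sentence gives an informative but noisy reading of its topic. The $D$ coordinates of $(\theta_s)$ are independent centered Gaussian processes with covariance
$$K_k=\int_{[0,1)}\lambda^{|k|}\,\mu(d\lambda),\qquad K_1>0, \tag{1}$$
for a finite measure $\mu$. This allows every mixture of time scales.

The *memory length* of the source is $\Gamma=1+\sum_{k\in\mathbb Z}K_k\in(1,\infty]$. The source has *memory exponent* $\alpha\in(0,1)$ if $K_k\sim Ak^{\alpha-1}$ for some $A>0$. An example is $K_k=(1+|k|)^{\alpha-1}$. Long-range dependence is well documented in language (Altmann et al., 2012; Alabdulmohsin et al., 2024).

### 3.2 Training objectives and models

The model predicts the tokens of sentence $0$ within the window $X_{-N},\dots,X_N$. Each position is masked independently with probability $t\sim\mathrm{Uniform}(0,1)$. The objectives are sums of cross-entropies, built from four components (Zhang et al., 2026):

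- **Context scope.** Only earlier positions are visible (`uc`), or both sides are (`bc`).
- **Input masking** (`im`). Masked positions are hidden.
- **Label masking** (`lm`). Only masked targets contribute to the loss.
- **Weighting function** (`wf`). The loss is multiplied by $1/t$.

The six unidirectional objectives are `uc` (the ARM), `uc+im`, `uc+lm`, `uc+lm+wf`, `uc+im+lm` and `uc+im+lm+wf`. The two bidirectional ones are `bc+im+lm` and `bc+im+lm+wf` (the DLM).

We use one model class for all eight. The *view* of a target consists of its position, the visible part of its own sentence, and, for each $k=1,\dots,N$, the multiset of visible tokens in sentences $-k$ and $k$ together. A *distance-based model* is an arbitrary map from views to distributions on $\mathcal V$.

This class contains any attention layer whose position bias depends on sentence distance, followed by any network. Under unidirectional context it contains the exact data conditionals. We take each model to minimize its population loss within the class.

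### 3.3 Metrics for comparing generated text

A model receives a prompt of $N$ data sentences and generates $T$ more, from left to right at temperature one. For sentence $s$, let $Y_s=n^{-1/2}\sum_{x\in X_s}e_x$. We embed text by mean pooling and normalization, with a fixed common component $m>0$:
$$\mathrm{emb}(y)=(m,y)\big/\sqrt{m^2+\|y\|^2}.$$
A sentence is embedded through $Y_s$, and a response through $\bar Y=T^{-1}\sum_{s=1}^TY_s$. We use the metrics of Zhang et al.:

- **Entropy** is the entropy per token of the response given the prompt. The **next-token loss** is the cross-entropy per token of sequential prediction on data.
- **Semantic coherence** is $\mathrm{Coh}_T=\frac1{T-1}\sum_{s=1}^{T-1}\mathbb E\langle\mathrm{emb}(Y_s),\mathrm{emb}(Y_{s+1})\rangle$.
- **Semantic diversity** is $\mathrm{Div}_T=1-\|\mathbb E\,\mathrm{emb}(\bar Y)\|^2$.

For the discourse source, all metrics are evaluated in the limit $n\to\infty$ followed by $N\to\infty$. We prove that these limits exist. A strict inequality between limits therefore also holds for all large $N$ and, given $N$, all large $n$.

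In the limit, $\bar Y\sim\mathcal N(0,V_TI)$ for a scalar $V_T$ (Lemma 2), so
$$\mathrm{Div}_T=1-\Big(\mathbb E\big(1+V_T\|Z\|^2/m^2\big)^{-1/2}\Big)^2,\qquad Z\sim\mathcal N(0,I). \tag{2}$$
This is strictly increasing in $V_T$. It is asymptotic to $DV_T/m^2$ as $V_T\to0$ and tends to $1$ as $V_T\to\infty$.

## 4 Analyses on training objectives

### 4.1 Reduction to two clusters

Define the *folded sentence* $F_k$ as the multiset of $n$ tokens drawn without replacement from the $2n$ tokens of $X_{-k}$ and $X_k$.

**Theorem 1.** *Consider any topic source, and let $B_k$ be the token multiset of the $k$-th most recent sentence during generation. All six unidirectional models draw the next sentence from*
$$p_{\rm data}\big(X_0\mid X_{-k}\text{ has multiset }B_k,\ 1\le k\le N\big).$$
*Both bidirectional models draw it from*
$$p_{\rm data}\big(X_0\mid F_k=B_k,\ 1\le k\le N\big).$$
*The second law is unchanged if the sentence is decoded one token at a time in any order, provided each position is chosen before its token is sampled.*

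See Appendix A.1 for the proof. We label the two generation distributions "uni" and "bi". The bidirectional model treats a complete prefix as a half-masked context on both sides. The last claim covers random and high-entropy remasking with blocks inside a sentence. Zhang et al. found that these two strategies have little effect on either semantic metric.

### 4.2 Results

**Direction of the effect.** The experimental ordering holds for every covariance of the form (1).

**Theorem 2.** *For every discourse source:*

1. *The entropy and the next-token loss equal $\mathcal H(p_0)$ for all eight objectives.*
2. *$\mathrm{Div}^{\rm bi}_T>\mathrm{Div}^{\rm uni}_T$ for every $T\ge1$.*
3. *$\lim_{T\to\infty}\mathrm{Coh}^{\rm bi}_T>\lim_{T\to\infty}\mathrm{Coh}^{\rm uni}_T$.*

The reason can be read from the limiting processes. Each model writes $Y_s$ as a weighted sum of earlier sentence vectors plus fresh noise. The unidirectional weights $a_k$ and the bidirectional weights $b_k$ satisfy, for $k\ge1$,
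$$K_k=a_k+\sum_{j\ge1}a_jK_{k-j},\qquad\quad K_k=b_k+\sum_{j\ge1}b_j\,\frac{K_{k-j}+K_{k+j}}2 . \tag{3}$$
Both models have the correct relevance $K_k$ for a sentence at distance $k$. The bidirectional model underestimates the redundancy between distances $j$ and $k$, because $K_{k+j}<K_{k-j}$. Entropy and loss per token do not register the difference, since topic information is a vanishing fraction of the information in a long sentence.

**Size of the effect.** Let $S$ be the spectral density of $K$, and put
$$\sigma^2=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{S(\omega)+2}\Big)^{-1}-1\ \in[1,\,1+K_0].$$

**Theorem 3.** *For every discourse source, as $T\to\infty$:*

1. *(Squaring.) If $\Gamma<\infty$, then*
$$TV_T^{\rm uni}\to\Gamma,\qquad TV_T^{\rm bi}\to\frac{\sigma^2}{(1+\sigma^2)^2}\,(1+\Gamma)^2 .$$
2. *(Doubling.) If the source has memory exponent $\alpha$, then*
$$V_T^{\rm uni}\asymp T^{\alpha-1},\qquad V_T^{\rm bi}\asymp T^{2\alpha-1}.$$
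3. *(Phase transition.) If the source has memory exponent $\alpha$, the metrics behave as follows.*

| Model | $\lim_T\mathrm{Coh}_T$ | $\mathrm{Div}_T$ |
|---|---|---|
| uni, every $\alpha$ | less than $1$ | tends to $0$ |
| bi, $\alpha<1/2$ | less than $1$ | tends to $0$ |
| bi, $\alpha=1/2$ | $1$ | bounded away from $0$ and $1$ |
| bi, $\alpha>1/2$ | $1$ | tends to $1$ |

See Appendices B and C for the proofs of both theorems.

As an example, take $K_k=0.25\cdot0.9^{|k|}$. The memory length rises from $5.75$ to about $11.3$, so the diversity of long responses nearly doubles. With power-law memory, the diversity ratio is unbounded. In terms of the Hurst exponent $H$, defined by $T^2V_T\asymp T^{2H}$, the doubling law is
$$H_{\rm bi}=2H_{\rm data}-\tfrac12 .$$
When $H_{\rm data}>3/4$, the generated topic drifts without bound, and coherence and diversity both approach their maximum values.

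## 5 Robustness across models and sources

### 5.1 Attention that distinguishes left from right

We now replace the distance-based class with softmax attention that has a free bias for every signed offset. We work directly with the limiting sentence vectors. If a fraction $r_j$ of sentence $j$ is visible, its pooled vector is $W_j=\theta_j+r_j^{-1/2}\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. The model predicts $\theta_0\sim\mathcal N(\hat\theta,vI)$ with
$$\hat\theta=\sum_{h}g_h\,\frac{\sum_{j\ne0}u_{h,j}\,r_jW_j}{\sum_{j\ne0}u_{h,j}\,r_j}. \tag{4}$$
There are finitely many heads $h$. Each has a gain $g_h\ge0$ and summable weights $u_{h,j}\ge0$ that are not all zero on $j<0$.

Fix a noise level $t\in[0,1)$. In training with $d=2$ sides, $r_j=1-t$ for all $j\ne0$. With $d=1$ side, $r_j=1-t$ for $j<0$ and $r_j=0$ for $j>0$. We call the model *optimal* if its prediction is the exact posterior on these training inputs. Optimal models exist in both cases (Lemma 1). Generation starts from an infinite data prompt, uses $r_j=\mathbf 1[j<0]$, and draws the next sentence vector from $\mathcal N(\hat\theta,(1+v)I)$.

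**Theorem 4.** *Let a model of the form (4) be optimal at noise level $t$ with $d\in\{1,2\}$ sides, and put $\nu=1/(1-t)$. If $\Gamma<\infty$, then*
$$TV_T\to(1+v)\Big(\frac{\Gamma-1+\nu}{v+\nu}\Big)^{d}.$$
*If the source has memory exponent $\alpha$, then $V_T\asymp T^{d\alpha-1}$.*

Since $0\le v\le K_0$, input masking changes only constants, while the number of sides sets the exponent. The effect occurs although the model makes no approximation error on its training inputs. See Appendix C.3 for the proof.

### 5.2 Discrete topics

The effect also occurs when topics are discrete and each sentence identifies its topic.

**Theorem 5.** *Let $(\theta_s)$ be a stationary finite Markov chain with a positive transition matrix $P$. Let the token distributions $p_i$ be fixed, with $p_i+p_j=2p_l$ only if $i=j=l$. As $n\to\infty$, the topics generated by the bidirectional models converge in law to the Markov chain*
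$$P^{\rm bi}(i,j)=\frac{P(i,j)\,P(j,i)}{(P^2)(i,i)}.$$

For symmetric $P$, the topics are sampled at temperature $1/2$, while tokens within a topic remain at temperature one. For two topics $\pm1$ that switch with probability $\epsilon$, the sum of autocovariances changes from $(1-\epsilon)/\epsilon$ to exactly its square. See Appendix A.2 for the proof.

## 6 Conclusion and discussion

A single miscount of redundancy reproduces the training-objective findings of Zhang et al.: two clusters separated by context scope, unchanged entropy, and a joint rise in coherence and diversity.

The analysis also bears on how these metrics should be read. In our setting the ARM reproduces the data, so the higher scores of the DLM measure a departure from the data. Matching the next-token loss does not control for it.

The theory makes three testable predictions. The diversity ratio should be largest on corpora with long memory. On such corpora it should grow with response length. Block-causal diffusion objectives that hide all later sentences should join the autoregressive cluster.

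## 7 Limitation and future work

Our theorems concern population optima in two idealized model classes. They do not show that trained deep transformers follow this mechanism, and we report no experiments. Deep models can recover some directional information, and they attend to mask tokens (Piskorz et al., 2026). Either may change the size of the effect. Our sources have no syntax, and equality of entropy and loss is proved only in the long-sentence limit. The power laws take the context window to infinity before the response length. Extending the analysis to finite sentences and deep networks is the main open direction.

## Appendix A: Optimal predictors

### A.1 Proof of Theorem 1

The loss is a sum over finitely many views. On each view of positive weight, its unique minimizer is the conditional law of the target under the loss-weighted distribution of masks and data. Masks and their weights are independent of the data.

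For a unidirectional objective, the view met during decoding arises exactly when all earlier positions are visible. The minimizer is therefore the data conditional given that view, whichever other components are used.

For a bidirectional objective, the view fixes the mask on sentence $0$. It also fixes the number of visible positions at each distance, which is $n$ during decoding. All compatible masks have the same number of masked positions, so they have the same weight. This weight is positive, and it is finite under `wf` because the target is masked. Hence the visible positions at each distance form independent uniform $n$-subsets. The minimizer is the data conditional given $F_1,\dots,F_N$ and the visible part of $X_0$.

In each case, the predictions within a sentence are conditionals of one joint law. The chain rule gives that law in any order whose positions are chosen before their tokens, as also noted by Hayakawa et al. (2026). ∎

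Equivalently, each model draws a topic from the corresponding posterior of $\theta_0$ and then draws $n$ independent tokens. We call this draw the *generated topic*.

### A.2 Folded likelihood and proof of Theorem 5

List the tokens of a folded sentence in the order drawn. A given sequence of sides with $J$ left draws has probability $\binom nJ/\binom{2n}n$. Relative to independent fair sides, its density is
$$\rho_n(J)=2^n\binom nJ\Big/\binom{2n}n .$$
By Stirling's formula, $\rho_n\le C$ for an absolute constant $C$. Also $\rho_n(J)\to\sqrt2e^{-z^2/2}$ whenever $(2J-n)/\sqrt n\to z$.

Let the two topics be $\theta,\theta'$, and put $\bar p=(p_\theta+p_{\theta'})/2$. The probability of the list $x_1,\dots,x_n$ is
$$\ell_n(\theta,\theta')=\mathbb E'[\rho_n(J)]\prod_{i=1}^n\bar p(x_i). \tag{5}$$
Under $\mathbb E'$, the sides are independent, and side $i$ is left with probability $p_\theta(x_i)/(2\bar p(x_i))$. When the topics coincide, $\ell_n(\theta,\theta)=\prod_ip_\theta(x_i)$.

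To prove Theorem 5, suppose a previous sentence was drawn from topic $l$. By (5) and the law of large numbers, $\ell_n(i,j)/\ell_n(l,l)\to0$ in probability unless $(p_i+p_j)/2=p_l$, that is, unless $i=j=l$. Every topic configuration has positive prior probability. So the posterior converges to the law of $\theta_0$ given $\theta_{-k}=\theta_k=l_k$ for all $k\le N$, where $l_k$ is the $k$-th most recent topic. By the Markov property, this law is proportional to $P(l_1,\cdot)P(\cdot,l_1)$. Induction over sentences completes the proof. ∎

## Appendix B: The Gaussian limit

We treat one coordinate at a time where possible. By (1), $K_k$ is convex on $k\ge0$ and decreases strictly to $0$. Its spectral density is
$$S(\omega)=\int\frac{1-\lambda^2}{1-2\lambda\cos\omega+\lambda^2}\,\mu(d\lambda).$$
It is integrable, is continuous away from $0$, and increases to $\Gamma-1$ as $\omega\downarrow0$.

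The *data process* is $Y_s=\theta_s+\xi_s$ with independent standard Gaussian noise. Its covariance is $c_k=K_k+\mathbf 1[k=0]$. Since $c_k\to0$, it has the following property:
$$\text{if }\|a\|_1\text{ stays bounded and }\|a\|_\infty\to0,\text{ then }\mathrm{Var}\Big(\sum_ja_jY_j\Big)\to0. \tag{6}$$
Indeed, the variance is at most $\|a\|_1\big(\|a\|_1c_M+2Mc_0\|a\|_\infty\big)$ for every $M\ge1$.

For weights $w_k\ge0$ $(k\ge1)$ with sum at most $1$, write $\kappa=1-\sum_kw_k$ and $\bar w_j=\sum_{k>j}w_k$. Their *renewal sequence* $q$ is defined by $\sum_{k\ge0}q_kz^k=(1-\sum_kw_kz^k)^{-1}$. Put $Q_T=q_0+\dots+q_{T-1}$.

### B.1 Regression weights

**Lemma 1.** *Let $\nu\ge1$, $W_j=\theta_j+\sqrt\nu\,\xi_j$, and $\tau^{-1}=\frac1{2\pi}\int_{-\pi}^\pi(S+\nu)^{-1}d\omega$.*

*(a) There is a nonincreasing sequence $b_k\ge0$ with $b_1>0$ and $\sum b_k\le1$ such that*
$$1-\sum_{k\ge1}b_k\cos k\omega=\frac{\tau}{S(\omega)+\nu},\qquad 0<|\omega|\le\pi. \tag{7}$$
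*Its renewal sequence is nonincreasing, and is convex on $k\ge1$.*

*(b) The regression of $\theta_0$ on $(W_j)_{j\ne0}$ has weights $b_{|j|}/2$ and error variance $v=\tau-\nu$. Moreover, $\kappa=(v+\nu)/(\Gamma-1+\nu)$.*

*(c) For every $\mathcal A\subseteq\mathbb Z\setminus\{0\}$, the regression of $\theta_0$ on $(W_j)_{j\in\mathcal A}$ has nonnegative weights with sum at most $1$.*

*(d) If the source has memory exponent $\alpha$, then $\kappa=0$ and $\bar b_j\asymp(1+j)^{-\alpha}$.*

*Proof.* (a) First let $\mu$ have finite support. As a function of $z=\cos\omega$,
$$S+\nu=A_0+\sum_i\frac{A_i}{z_i-z},\qquad A_0,A_i>0,\quad z_i>1.$$
This rational function increases between its poles. Its zeros $z_i'$ lie one between each pair of consecutive poles and one beyond the last. Its reciprocal is therefore $1/A_0-\sum_iA_i'/(z_i'-z)$ with $A_i'>0$ and $z_i'>1$.

Each $1/(z_i'-\cos\omega)$ is a positive multiple of a Poisson kernel. So (7) holds with $b_k=\sum_i\gamma_i\lambda_i^{k-1}$ for some $\gamma_i>0$ and $\lambda_i\in(0,1)$. Setting $\omega=0$ gives $\sum b_k<1$.

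Next, $1-\sum_kb_ky^{-k}=1-\sum_i\gamma_i/(y-\lambda_i)$ increases between its poles and is positive at $y=1$. The same interlacing shows that its reciprocal is $1+\sum_i\gamma_i'/(y-y_i)$ with $\gamma_i'>0$ and $y_i\in(0,1)$. Thus $q_k=\sum_i\gamma_i'y_i^{k-1}$ for $k\ge1$, which is nonincreasing and convex. Also $q_1=b_1\le q_0$.

For general $\mu$, take finitely supported measures converging weakly to $\mu$. The spectral densities converge at each $\omega\ne0$. By bounded convergence, so do $\tau$, each $b_k$, and hence each $q_k$. The weak inequalities pass to the limit. The two sides of (7) have the same Fourier coefficients and are continuous away from $0$, so (7) holds. If $b_1=0$, then $b\equiv0$ and $S$ is constant, contrary to $K_1>0$.

(b) Put $\beta_j=b_{|j|}/2$ and $\beta_0=0$. By (7), the residual $W_0-\sum_j\beta_jW_j$ has covariance $\tau\mathbf 1[i=0]$ with $W_i$. So $\beta$ gives the regression of $W_0$, with error variance $\tau$. Removing the independent noise $\sqrt\nu\,\xi_0$ gives the claim for $\theta_0$. Letting $\omega\downarrow0$ in (7) gives $\kappa$.

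(c) For $i\in\mathcal A$ and $j\notin\mathcal A$, part (b) gives
$$\mathrm{Cov}(W_j,W_i)=\sum_l\beta_l\,\mathrm{Cov}(W_{j+l},W_i).$$
Run a walk from $0$ with step probabilities $\beta$, killed at each step with probability $\kappa$. Let $h_j$ be the probability that it first enters $\mathcal A$ at $j$.

Iterate the identity $M$ times, stopping each path when it enters $\mathcal A$. The unstopped paths contribute between $0$ and $\sum_j\beta^{*M}_j\mathrm{Cov}(W_j,W_i)$. This tends to $0$, because $K_k\to0$, $\|\beta^{*M}\|_1\le1$, and $\|\beta^{*M}\|_\infty\le\frac1{2\pi}\int|\sum_kb_k\cos k\omega|^Md\omega\to0$. Hence $\mathrm{Cov}(W_0,W_i)=\sum_jh_j\mathrm{Cov}(W_j,W_i)$, so $h$ solves the normal equations.

(d) Here $\Gamma=\infty$, so $\kappa=0$. We use a classical fact (Zygmund, 1959, Ch. V, §2): if $K_k$ decreases and $K_k\sim Ak^{\alpha-1}$ with $0<\alpha<1$, then $\omega^\alpha\sum_{k\ge1}K_k\cos k\omega$ has a finite positive limit as $\omega\downarrow0$. By (7),
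$$\psi(\omega):=\sum_kb_k(1-\cos k\omega)\asymp\omega^\alpha\qquad(0<\omega\le1).$$
The upper bound follows from $(1-\sin1)\,\bar b_j\le j\int_0^{1/j}\psi\le Cj^{-\alpha}$. It implies $\sum_{k\le j}k^2b_k\le Cj^{2-\alpha}$, and so
$$c\,\epsilon^\alpha j^{-\alpha}\le\psi(\epsilon/j)\le C\epsilon^2j^{-\alpha}+2\bar b_j .$$
A small fixed $\epsilon$ gives the lower bound. ∎

If two weight sequences differ by $a$, the difference of their predictors has variance at least $\nu\|a\|_2^2$. In particular, the regression weights are unique.

### B.2 Convergence of the generated text

**Lemma 2.** *As $n\to\infty$ and then $N\to\infty$, the vectors $(Y_1,\dots,Y_T)$ converge in law to a centered Gaussian process with independent, identically distributed coordinates. For the unidirectional models, it is the data process. For the bidirectional models,*
$$Y_s=\sum_{k\ge1}b_kY_{s-k}+\sigma\xi_s,\qquad s\ge1, \tag{8}$$
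*where $(Y_s)_{s\le0}$ is the data process, the $\xi_s$ are fresh standard Gaussians, and $b$ and $\sigma^2=1+v$ come from Lemma 1 with $\nu=2$.*

*Proof.* **Step 1: likelihood.** For a sentence with empirical distribution $\hat p$, put $G=\sqrt n(\hat p-p_0)$, so that $Y=\sum_xG(x)e_x$. Let $\Lambda_n=\ell_n/\prod_ip_0(x_i)$. The empirical distribution maximizes the likelihood, and KL divergence is at most $\chi^2$ divergence. So (5) gives
$$\Lambda_n(\theta,\theta')\le C\exp\Big(\sum_xG(x)^2/p_0(x)\Big)\quad\text{for all }\theta,\theta'. \tag{9}$$

Now fix $\theta,\theta'$, put $\bar\theta=(\theta+\theta')/2$, and take a sequence of sentences along which $G$ converges and $Y\to y$. Write $\bar p(x)/p_0(x)=1+\eta_x/\sqrt n$. Then $\eta_x\to\langle\bar\theta,e_x\rangle$ and $\sum_xp_0(x)\eta_x=0$, so
$$\sum_i\log\frac{\bar p(x_i)}{p_0(x_i)}=\sum_xG(x)\eta_x-\frac12\sum_x\hat p(x)\eta_x^2+o(1)\to\langle\bar\theta,y\rangle-\frac12\|\bar\theta\|^2 .$$
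Under $\mathbb E'$, side $i$ is left with probability $\frac12+\langle\theta-\theta',e_{x_i}\rangle/(4\sqrt n)+O(1/n)$. Hence $J$ has mean $n/2+O(1)$ and variance $n/4+O(1)$. The central limit theorem gives $\mathbb E'\rho_n(J)\to\mathbb E\sqrt2e^{-Z^2/2}=1$ for $Z\sim\mathcal N(0,1)$. Therefore
$$\Lambda_n(\theta,\theta')\to\exp\big(\langle\bar\theta,y\rangle-\tfrac12\|\bar\theta\|^2\big).$$
Up to a factor free of the topics, this is the likelihood of observing $y=\bar\theta+\xi$.

**Step 2: $n\to\infty$.** Suppose the $G$'s of the previous $N$ sentences converge. By (9) and dominated convergence, the posterior of $\theta_0$ converges in total variation.

In the unidirectional case, the limit is the Gaussian posterior given observations $\theta_{-k}+\xi_k$. In the bidirectional case, the observations are $(\theta_{-k}+\theta_k)/2+\xi_k$. Jointly with the topics, these have the law of $(W_{-k}+W_k)/2$ with $\nu=2$. By reflection symmetry, regressing on these averages is the same as regressing on all $W_j$ with $0<|j|\le N$.

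Given a fixed topic $\theta$, the $G$ of the next sentence converges in law by the central limit theorem, and its $Y$ converges to $\mathcal N(\theta,I)$. The same holds for the prompt. So the transition kernels converge along every convergent sequence of inputs, and induction gives joint convergence.

The limit obeys $Y_s=\sum_{k\le N}w_k^NY_{s-k}+\sqrt{1+v_N}\,\xi_s$, where $w^N$ and $v_N$ are the weights and error variance of the finite regression. By Lemma 1(c), $\|w^N\|_1\le1$.

**Step 3: $N\to\infty$.** The finite regressions converge in $L^2$ to the infinite ones. Thus $v_N$ converges, and $w^N$ converges in $\ell^2$ by the remark after Lemma 1. Use the same prompt and noise for all $N$. The prompt contribution to each $Y_s$ converges in $L^2$ by (6), so $Y_s$ converges by induction on $s$.

In the unidirectional case, the limit samples each $Y_s$ from its conditional law under the data process. In the bidirectional case, it is (8). ∎

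The semantic metrics are continuous functions of expectations of bounded continuous functions of $(Y_1,\dots,Y_T)$, so they converge too.

### B.3 Variance of a response

**Lemma 3.** *Let $Y$ obey (8) with any $\sigma>0$ and with any weights $w_k\ge0$, $\sum w_k\le1$, in place of $b$.*

*(a) If $\Gamma<\infty$ and $\kappa>0$, then $TV_T\to\sigma^2/\kappa^2$.*

*(b) If the source has memory exponent $\alpha$, $\kappa=0$, and $\bar w_j\asymp(1+j)^{-\alpha}$, then $Q_T\asymp T^\alpha$ and $V_T\asymp T^{2\alpha-1}$.*

*Proof.* Solving the recursion gives
$$Y_s=\sum_{u=1}^sq_{s-u}\Big(\sigma\xi_u+\sum_{j\ge0}w_{u+j}Y_{-j}\Big). \tag{10}$$
By induction, each $Y_s$ puts total weight at most $1$ on the prompt. Summing over $s$ gives
$$T^2V_T=\sigma^2\sum_{u=1}^TQ_u^2+R_T,\qquad R_T=\sum_{j,l\ge0}a_ja_lc_{j-l},$$
where $a_j=\sum_{u=1}^TQ_{T-u+1}w_{u+j}\le Q_T\bar w_j$ and $\sum_ja_j\le T$.

(a) Here $Q_T\uparrow1/\kappa$, and $\sum_ja_j\le\kappa^{-1}\sum_{u<T}\bar w_u=o(T)$. Hence $R_T\le\Gamma\kappa^{-1}\sum_ja_j=o(T)$.

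(b) Write $\hat q(z)=\sum q_kz^k$. For $0\le z<1$,
$$1/\hat q(z)=(1-z)\sum_j\bar w_jz^j\asymp(1-z)^\alpha .$$
For every $M\ge1$,
$$\hat q(e^{-M/T})-e^{1-M}\hat q(e^{-1/T})\le Q_T\le e\,\hat q(e^{-1/T}).$$
A large fixed $M$ gives $Q_T\asymp T^\alpha$, so $\sum_{u\le T}Q_u^2\asymp T^{1+2\alpha}$. For each $j$, the rearrangement inequality gives
$$\sum_lc_{j-l}a_l\le TK_T+CT^\alpha\!\!\sum_{l\ge0,\ |l-j|\le T}\!\!(1+|l-j|)^{\alpha-1}(1+l)^{-\alpha}=O(T^\alpha\log T).$$
Thus $R_T=O(T^{1+\alpha}\log T)$, which is of lower order. ∎

## Appendix C: Proofs of the comparison theorems

### C.1 Proof of Theorem 2

**Entropy and loss.** Fix $N$. If $\theta$ is the generated topic of sentence $s$, then
$$\mathbb E\,\mathcal H(p_\theta)\le\tfrac1n\mathcal H(X_s\mid\text{earlier sentences})\le\mathcal H(\mathbb E\,p_\theta).$$
By Step 2 of Lemma 2, $\theta$ is tight as $n\to\infty$. So $p_\theta\to p_0$ in probability, and both bounds tend to $\mathcal H(p_0)$.

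The same bounds hold for the data. By Gibbs' inequality, the next-token loss is therefore at least $\mathcal H(p_0)-o(1)$.

For the upper bound, consider the event that all topics in the window have norm at most $1$. It has fixed positive prior probability. On it, every token has likelihood ratio at least $e^{-C/\sqrt n}$ relative to $p_0$. Restrict the numerator of Bayes' formula to this event, and bound the denominator by (9). For either model, this gives
$$-\tfrac1n\log p(X_0\mid\text{context})\le-\tfrac1n\sum_{x\in X_0}\log p_0(x)+O(n^{-1/2})+\sum_{k=1}^N\chi^2(\hat p_{-k}\,\|\,p_0).$$
The $\chi^2$ terms are bounded and tend to $0$ in probability. The expectation of the right side thus tends to $\mathcal H(p_0)$.

**Diversity.** The normal equations of Lemma 1(b) with $\nu=2$ give the second identity in (3), together with
$$\sigma^2=1+K_0-\sum_{j\ge1}b_jK_j. \tag{11}$$
Since $K_{k+j}<K_{k-j}$ and $b_1>0$, identity (3) implies $\sum_jb_jc_{k-j}>c_k$ for every $k\ge1$.

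Let $C_{s,u}=\mathrm{Cov}(Y_s,Y_u)$ under (8). We claim that
$$C_{s,u}>c_{s-u}\qquad\text{whenever }s\ge1\text{ and }u\le s. \tag{12}$$
On the prompt, $C_{s,u}=c_{s-u}$. Assume the weak inequality for all pairs of indices below $s$. For $u<s$,
$$C_{s,u}=\sum_jb_jC_{s-j,u}\ge\sum_jb_jc_{s-u-j}>c_{s-u}.$$
Then, by (11),
$$C_{s,s}=\sum_jb_jC_{s,s-j}+\sigma^2>\sum_jb_jK_j+\sigma^2=c_0 .$$
This proves (12). Summing gives $V^{\rm bi}_T>V_T^{\rm uni}$, and (2) gives the second claim.

**Coherence.** A larger covariance does not by itself give a larger cosine, because the variances grow too. We show that the difference between adjacent sentence vectors also shrinks.

*Step 1: the prompt is forgotten.* We first check that $q_s\to0$. If $\kappa>0$, then $q$ is summable. If $\kappa=0$, then $\sum kb_k=\infty$, since otherwise (7) would give $S+2\ge c/|\omega|$, which is not integrable. The identity $\sum_{j\le s}q_{s-j}\bar b_j=1$ and the monotonicity of $q$ then give $q_s\le1/\sum_{j\le s}\bar b_j\to0$.

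In (10), the weight of $Y_{-j}$ is $\sum_uq_{s-u}b_{u+j}\le\sum_uq_{s-u}b_u=q_s$. By (6), the prompt contribution tends to $0$ in $L^2$.

*Step 2: adjacent differences shrink.* We have $q_1=b_1$ and $q_2=b_1^2+b_2$. By convexity, $\sum_{k\ge2}(q_{k-1}-q_k)^2\le q_1(q_1-q_2)$. Hence (10) gives
$$\lim_{s\to\infty}\tfrac12\mathrm{Var}(Y_{s+1}-Y_s)=\frac{\sigma^2}2\Big[1+\sum_{k\ge1}(q_{k-1}-q_k)^2\Big]\le\sigma^2\Phi,$$
where $\Phi=1-b_1+b_1^2-\frac12b_1^3-\frac12b_1b_2>0$.

Put $\Delta_j=K_{j-1}-K_j$, a positive nonincreasing sequence. For the data process, the corresponding quantity is $1+\Delta_1$. We show that $\sigma^2\Phi<1+\Delta_1$.

Combining (11) with (3) at $k=1$ gives
$$\sigma^2=1+b_1+\Delta_1+\tfrac12\sum_jb_j(\Delta_j-\Delta_{j+1})\le1+b_1+\Delta_1\big(1+\tfrac12b_1\big). \tag{13}$$
Subtracting (3) at $k=2$ from (3) at $k=1$ gives
$$b_1-b_2=\Delta_2-\tfrac12b_1(\Delta_1+\Delta_3)+\tfrac12\sum_{j\ge2}b_j(\Delta_{j-1}-\Delta_{j+2})\le\Delta_1\big(1+\tfrac12b_1\big).$$
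Both bounds use $b_j\le b_1$ and a telescoping sum. Multiplying the last inequality by $b_1(1-b_1)\in[0,1]$ yields
$$b_1^2(1-b_1)\le b_2+\Delta_1\big(b_1-\tfrac12b_1^2-\tfrac12b_1^3\big). \tag{14}$$
Direct expansion gives
$$1-(1+b_1)\Phi\ge\tfrac12b_1\big[b_2-b_1^2(1-b_1)\big],\qquad 1-\big(1+\tfrac12b_1\big)\Phi\ge\tfrac12b_1\big[1-b_1+\tfrac12b_1^3\big].$$
Together with (13) and (14), these imply
$$1+\Delta_1-\sigma^2\Phi\ge\tfrac12b_1\Delta_1\big(1-2b_1+\tfrac12b_1^2+b_1^3\big)\ge\tfrac5{54}b_1\Delta_1>0,$$
because the cubic has minimum $5/27$ on $[0,1]$, attained at $2/3$.

*Step 3: cosines.* Write $U=(Y_s+Y_{s+1})/2$ and $R=(Y_s-Y_{s+1})/2$, now as vectors in $\mathbb R^D$.

**Case 1: $\sum q_k^2=\infty$.** By (10), $\|Y_s\|\to\infty$ in probability, while $R$ is tight by Step 2. The expected cosine tends to $1$. For the data process it is a constant below $1$.

**Case 2: $\sum q_k^2<\infty$.** By Step 1, $(Y_s,Y_{s+1})$ converges to a Gaussian pair with equal variances. In the limit, $U$ and $R$ are independent isotropic Gaussians, as they are for the data. By (12), $U$ has at least its data variance. By Step 2, $R$ has strictly smaller variance, which is still positive.

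If $\phi$ is the angle between $U$ and $R$, the angle between $(m,U+R)$ and $(m,U-R)$ has cotangent
$$\frac{m^2+\|U\|^2-\|R\|^2}{2\|R\|\sqrt{m^2+\|U\|^2\sin^2\phi}}.$$
This is strictly decreasing in $\|R\|$. Its derivative in $\|U\|^2$ has the sign of $m^2(2-\sin^2\phi)+(\|U\|^2+\|R\|^2)\sin^2\phi$, which is positive. Couple the two processes by rescaling $U$ and $R$. The limiting expected cosine is then strictly larger than that of the data, and it is below $1$.

In both cases, averaging over $s$ proves the third claim. ∎

### C.2 Proof of Theorem 3

By Lemma 2, $V_T^{\rm uni}=T^{-2}\sum_{s,u=1}^Tc_{s-u}$, which gives both unidirectional asymptotics.

For the bidirectional models, Lemma 1(b) with $\nu=2$ gives $\kappa=(1+\sigma^2)/(1+\Gamma)$. Lemma 3(a) then proves squaring. Lemmas 1(d) and 3(b) prove doubling. The diversity column of the table follows from (2).

For the coherence column, monotonicity of $q$ gives, for every integer $M\ge2$,
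$$\frac{Q_{MT}-Q_T}{MT}\le q_T\le\frac{Q_T}{T}.$$
With a large fixed $M$, the estimate $Q_T\asymp T^\alpha$ yields $q_T\asymp T^{\alpha-1}$. So $\sum q_k^2=\infty$ exactly when $\alpha\ge1/2$, and the two cases in Appendix C.1 apply. ∎

### C.3 Proof of Theorem 4

Generation obeys (8) with noise variance $1+v$ and weights
$$w_k=\sum_hg_h\,\frac{u_{h,-k}}{\sum_{j<0}u_{h,j}}.$$

**Case 1: $d=2$.** By optimality and uniqueness, $\sum_hg_hu_{h,j}/\|u_h\|_1=b_{|j|}/2$, where $b$ comes from Lemma 1 with noise variance $\nu$. Removing the right context rescales the left weights of each head by a finite factor of at least $1$, and it preserves the total weight of that head. Thus
$$\sum_kw_k=\sum_kb_k,\qquad \tfrac12b_k\le w_k\le Cb_k .$$
By Lemma 1, $\kappa=(v+\nu)/(\Gamma-1+\nu)$, and $\bar w_j\asymp(1+j)^{-\alpha}$ in the power-law case. Lemma 3 gives both claims.

**Case 2: $d=1$.** The common factor $1-t$ cancels in (4). So $w$ is the one-sided regression filter of $W$, and $\kappa\ge0$ by Lemma 1(c). The residuals $W_s-\sum_kw_kW_{s-k}$ are white with variance $v+\nu$, so
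$$\Big|1-\sum_kw_ke^{ik\omega}\Big|^2\big(S(\omega)+\nu\big)=v+\nu .$$
If $\Gamma<\infty$, letting $\omega\to0$ gives $\kappa^2=(v+\nu)/(\Gamma-1+\nu)$, and Lemma 3(a) applies.

In the power-law case, $W$ obeys the same linear recursion as $Y$. The innovation variance of $W$ lies between $1$ and $\nu$ times that of $Y$. The same holds for their prompt covariances as quadratic forms. Therefore $V_T\asymp\mathrm{Var}\big(T^{-1}\sum_{s=1}^TW_s\big)\asymp T^{\alpha-1}$. ∎
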